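# How Stuck Can We Get? Geographically Distributed Load Balancing with Hard Capacities and Arbitrary Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a geographically distributed system, a request pays for the trip to a server and for the processing there. Skowron and Rzadca proposed to minimize the sum of the two by letting random pairs of servers rebalance their loads. When servers fill up, this algorithm can stop short of the optimum. We ask how far short.

We allow hard capacities and arbitrary convex processing costs, assume that the latencies form a metric, and let groups of $k\ge2$ servers rebalance. In every geodesic network of finite diameter $D$, the worst error of a state that no group can improve is, up to absolute constants,
$$\frac{\tau_k}{k}\,l_{tot}+D\min\Big(\sigma,\frac{l_{tot}}{k}\Big).$$
Here $l_{tot}$ is the total load, $\sigma$ is the spare capacity, and $\tau_k$ measures how well any $k+2$ points of the network can be approximated by a tree. The worst case is over all placements of servers, loads and costs. The upper bound holds in every metric.

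For pairs, $\tau_2$ is the Gromov hyperbolicity $\delta$. From any feasible state with error $e_0$, random pairs among $m$ servers reach expected error at most $12\delta l_{tot}+2D\sigma+e_d$ in $O(m^2\log(e_0/e_d))$ steps. No derivative of the costs enters this bound.

As a special case, a geodesic space is Gromov hyperbolic exactly when all finitely supported transport plans that no swap improves are optimal up to a constant per unit of mass.

## 1 Introduction

Servers fill up, and they do so at the hours when load balancing matters most. A full server can take a request only by giving another one away. An improvement may then need a long chain of servers acting together, and no two of them may be able to see it.

Skowron and Rzadca [16] study servers that relay requests to one another over links with known latencies. In their distributed algorithm, two random servers pool the requests they host and split them optimally. Their bound for reducing the error from $e_0$ to $e_d$ is
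$$O\big(l_{tot}^2(U_1+l_{max}U_2)\,e_0\,m^3/e_d^2\big)$$
steps, where $U_1,U_2$ bound the first two derivatives of the load functions and $l_{max}$ is the largest capacity. The delicate part of their analysis concerns *negative cycles*: rotations of requests that keep all loads and reduce latency. A pair can act on a long cycle only if one of its servers accepts a little more load. The analysis therefore weakens as the load functions get steeper, and fails when capacities bind (Section 2.2).

In this paper we ask what local rebalancing achieves with no smoothness at all. We consider groups of any size $k$, and we keep only the convexity of the costs and the metric structure of the latencies. The answer depends on the network through just two numbers: its diameter, and the distance of its small subsets from trees.

Geographic load balancing has been studied for queuing costs [10], for batch costs [15], and with delayed feedback [3]. The experiments in [15] found negative cycles to be rare and easily removed. Pairwise rebalancing is a form of coordinate descent with linear constraints [12, 14]. The bounds of Reddi et al. [14] give $O(m^2LR^2/e_d)$ steps, where $L$ is a smoothness constant and $R$ is an initial distance to the optimum. They allow a nonsmooth term only if it separates over single coordinates. A capacity does not, since it restricts the sum of the loads from all owners.

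When all servers are full, the problem is optimal transport, and the states that no $k$ servers can improve are the $k$-cyclically monotone plans; see the survey [6]. For the quadratic cost, Asplund [2] showed that this condition gets strictly stronger with $k$. Jiang et al. [9] give sufficient conditions for a swap-stable assignment to be exactly optimal. Luo and Yang [11] bound the error of the north-west corner rule for nearly Monge costs. For the related $k$-opt heuristic for tours, the approximation ratio grows with the number of points [4].

For metric costs, we regard two facts as folklore. On a tree, a swap-stable plan is optimal, because it uses no link in both directions. In any metric, cutting long cycles into short ones bounds the error per request by $O(D/k)$. We know of no earlier bound between these extremes.

Gromov's hyperbolicity [8] measures how far a metric is from a tree, and Internet latencies have been reported to be tree-like [13]. Additive $O(\delta)$ guarantees are known for packing and covering problems [5]. Replacing the whole network by Gromov's approximating tree can distort latencies by order $\delta\log m$. We avoid this loss by applying his chain inequality to only $O(k)$ points at a time.

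**This paper makes three contributions.** (i) For metric latencies and convex costs, we bound the error of every state by the expression in the abstract plus three times the sum of the improvements available to groups (Theorem 7). (ii) We deduce that the expected error of random rebalancing falls geometrically to this level, at a rate independent of the costs (Theorem 9). (iii) We show that the level is tight up to constants in *every* geodesic network and for every $k$ (Theorem 12).

For full servers, the worst error per request is thus $\Theta(\tau_k/k)$. It is zero on trees, $\Theta(D/k)$ on a ring or a sphere, and $\Theta((\log k)/k)$ in the hyperbolic plane. Our lower bounds concern the worst stable state. We do not claim that such a state is reached from a typical start.

## 2 Preliminaries

We first define the model and the measure of tree-likeness. We then describe three settings that the model covers.

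### 2.1 Model

**Network, servers, states.** The *network* is a metric space $X$ with latency $c(x,y)$ and diameter $D$. There are $m$ servers, located at points of $X$. The network is *geodesic* if any two points are joined by a path whose length is their distance. An example is a finite connected graph whose links are viewed as segments. Only Section 5 needs this property; elsewhere $X$ may be just the set of servers.

Server $x$ owns a divisible load $n_x\ge0$ and has capacity $l_{max,x}\ge0$. A *state* specifies the amount $r_{xy}\ge0$ that is owned by $x$ and hosted by $y$, subject to
$$\sum_y r_{xy}=n_x,\qquad l_y:=\sum_x r_{xy}\le l_{max,y}.$$
The total load is $l_{tot}=\sum_x n_x$, and the *spare capacity* is $\sigma=\sum_y l_{max,y}-l_{tot}$. A system is *saturated* if $\sigma=0$.

**Processing costs.** The total processing time on $y$ is $h_y(l_y)$. We assume that $h_y$ is convex and lower semicontinuous on $[0,l_{max,y}]$, and finite except possibly at the right endpoint. This includes the functions $h_y(l)=lf_y(l)$ of [16]. The cost of a state is
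$$\sum_y h_y(l_y)+\sum_{x,y}c(x,y)\,r_{xy}.$$
We consider only states of finite cost and call them *feasible*. We fix an optimal state $r^*$, with loads $l_y^*$. The *error* $e$ of a state is its cost minus that of $r^*$.

**Local rebalancing.** Fix $2\le k\le m$. A *group* is a set $S$ of $k$ servers. It may redistribute the requests hosted in $S$ among its members, whoever owns them. Let $\mathit{impr}_S$ be the largest decrease in cost that it can achieve.

**Definition 1 (Stability).** A state is *$k$-stable* if $\mathit{impr}_S=0$ for every group $S$.

**Distance from a tree.** The *Gromov product* of $x$ and $y$ at $o$ is
$$(x|y)_o=\tfrac12\big(c(o,x)+c(o,y)-c(x,y)\big).$$
In a tree, it is the length of the common part of the routes from $o$ to $x$ and to $y$.

**Definition 2 (Tree defect).** For $s\ge1$, let
$$\tau_s=\sup_{o,z_0,\dots,z_s\in X}\Big(\min_{1\le i\le s}(z_{i-1}|z_i)_o-(z_0|z_s)_o\Big).$$

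The number $\delta=\tau_2$ is the usual hyperbolicity constant, and $X$ is *hyperbolic* if it is finite. A geodesic space has $\delta=0$ exactly when it is a real tree [7, 8].

### 2.2 Motivation

**Queues in heavy traffic.** For M/M/1 servers, $h_y(l)=l/(\mu_y-l)$ and $l_{max,y}=\mu_y$. At utilization $\rho$ we have $\sigma=l_{tot}(1-\rho)/\rho$. As $\rho\to1$, the derivative bounds needed in [16] diverge, whereas our term $D\sigma$ vanishes.

**Prescribed loads.** If every server must handle a fixed amount of traffic, the system is saturated and only the routing can change. This is the transport problem with cost $c$.

**A ring of four servers.** Let the links have latency 1, and let $n_x=l_{max,x}=1$ and $f_x(l)=l$. Suppose that each server hosts the requests of its predecessor. Every swap leaves the latency unchanged, so no pair can improve the state, yet its error is 4.

This system satisfies the assumptions of [16]. The estimate in Section 5.2 of that paper would give error zero, because it implicitly assumes that the receiving server has room. Some additional term is therefore necessary.

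## 3 Characterization of the error

This section collects three tools. The first is essentially due to Gromov [8].

**Lemma 1.** *The tree defects have the following properties.*

1. *$0=\tau_1\le\tau_2\le\dots\le D$.*
2. *$\tau_{st}\le\tau_s+\tau_t$. Hence $\tau_{2k}\le2\tau_k$ and $\delta\le\tau_k\le\delta\lceil\log_2k\rceil$ for $k\ge2$.*
3. *If some map of $X$ into a tree changes every distance by at most $\epsilon$, then $\tau_k\le3\epsilon$.*

*Proof.* Gromov products lie in $[0,D]$, and repeating the last point of a chain does not change the minimum in Definition 2. This gives the first claim.

For the second, split a chain of $st$ steps into $t$ blocks of $s$ steps. Apply the definition to each block, and then to the chain of block endpoints.

For the third, a tree has $\delta=0$, so all its defects vanish. The map changes each Gromov product by at most $3\epsilon/2$. ∎

Conversely, Gromov's construction replaces each product $(x|y)_o$ by the largest minimum over chains from $x$ to $y$. It maps any $k+2$ points into a tree with additive error at most $2\tau_k$. Thus $\tau_k$ is, within a factor of 3, the worst error of fitting a tree to $k+2$ points. We use this fact only as an interpretation.

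Next, we describe the difference between a state $r$ and the optimum. A *bundle* is a pair $(x,y)$ with $r_{xy}>0$.

**Definition 3 (Cycles and paths).** Consider bundles $(x_1,y_1),\dots,(x_d,y_d)$ with distinct hosts, and a server $y_{d+1}$. They form a *cycle* if $y_{d+1}=y_1$. They form a *path* if $y_{d+1}$ is not one of the hosts, $l_{y_1}>l^*_{y_1}$ and $l_{y_{d+1}}<l^*_{y_{d+1}}$. In both cases $d$ is the *length*. *Executing* the cycle or path with weight $w$ moves $w$ requests of $x_a$ from $y_a$ to $y_{a+1}$, for every $a$.

For a server with $l_y\ne l_y^*$, let $\lambda_y=(h_y(l_y)-h_y(l_y^*))/(l_y-l_y^*)$. The *gain* of a cycle $P$ is
$$g(P)=\sum_{a=1}^d\big(c(x_a,y_a)-c(x_a,y_{a+1})\big).$$
The gain of a path is the same sum plus $\lambda_{y_1}-\lambda_{y_{d+1}}$. A negative cycle in the sense of [16] has positive gain. We write $|P|$ for the length of $P$, and $t^+=\max(t,0)$.

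**Lemma 2.** *There is a finite family of cycles and paths $P$, with weights $w_P>0$, such that:*

1. *the members containing a bundle $(x,y)$ have total weight at most $r_{xy}$;*
2. *the paths starting at $y$ have total weight $(l_y-l_y^*)^+$, and those ending at $y$ have total weight $(l_y^*-l_y)^+$;*
3. *$e=\sum_P w_P\,g(P)$.*

*In particular, $\sum_Pw_P|P|\le l_{tot}$, and the paths have total weight at most $\sigma$.*

*Proof.* Give each server an owner node and a host node. If $r_{xy}>r_{xy}^*$, send the difference from host $y$ to owner $x$. If $r_{xy}<r_{xy}^*$, send the difference from owner $x$ to host $y$. This flow is conserved at the owners, and host $y$ has net outflow $l_y-l_y^*$.

By the flow decomposition theorem [1], the flow is a sum of simple cycles and of simple paths that lead from nodes with net outflow to nodes with net inflow. This gives the first two claims.

The latency terms of the gains add up to the difference in latency between $r$ and $r^*$. The other terms add up to $\sum_y\lambda_y(l_y-l_y^*)=\sum_y(h_y(l_y)-h_y(l_y^*))$. This gives the third claim.

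Finally, sum the first claim over all bundles, and note that $\sum_y(l_y^*-l_y)^+\le\sum_y(l_{max,y}-l_y)=\sigma$. ∎

A *shortcut* of $P$ is any cycle made of bundles of $P$. If $P$ is a path, we also count as a shortcut any path made of its bundles that has the same first host and the same final server. Let $g_S(P)$ be the largest gain of a shortcut that moves requests only within the group $S$, or 0 if no such shortcut has positive gain.

**Lemma 3.** *For the family of Lemma 2 and every group $S$,*
$$\sum_Pw_P\,g_S(P)\le\mathit{impr}_S.$$

*Proof.* For each $P$ with $g_S(P)>0$, execute its best shortcut in $S$ with weight $w_P$. By the first claim of Lemma 2, no bundle is overdrawn. By the second, the new load $l_y'$ of each server lies between $l_y$ and $l_y^*$. Hence capacities are respected, and convexity gives
$$h_y(l_y')-h_y(l_y)\le\lambda_y(l_y'-l_y)$$
whenever the load changes. The cost therefore falls by at least the weighted sum of the gains. ∎

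## 4 Distributed algorithm

We analyze the following algorithm.

> **Algorithm 1.** In each step, choose a group of $k$ servers uniformly at random and rebalance it optimally.

For $k=2$, this is the algorithm of [16] with capacities respected. A pair $\{i,j\}$ sorts its requests by $c(x,j)-c(x,i)$ and finds the best split by a one-dimensional convex minimization.

### 4.1 Negative cycles

We show that a long cycle cannot gain much more than its short shortcuts do. Fix $o\in X$ and put
$$u(x,y)=c(x,y)-c(o,x)-c(o,y)=-2(x|y)_o.$$
By Definition 2, every sequence $z_0,\dots,z_s$ satisfies
$$u(z_0,z_s)\le\max_i u(z_{i-1},z_i)+2\tau_s.\tag{1}$$

We view a cycle as the closed walk $y_1,x_1,y_2,x_2,\dots,y_d,x_d,y_1$, with indices modulo $d$. Its edges alternate between *old* edges, of weight $O_a=u(y_a,x_a)$, and *new* edges, of weight $N_a=u(x_a,y_{a+1})$. The terms involving $o$ cancel around the walk, so the gain of the cycle is $\sum_a(O_a-N_a)$.

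Deleting some bundles of a cycle, and keeping the others in order, gives another cycle. The next two lemmas find bundles whose deletion loses little gain.

**Lemma 4.** *Let $C$ be a cycle of length at least 3. It has a shortcut $Q$ of length 2 such that deleting one of the bundles of $Q$ from $C$ leaves a cycle $C'$ with*
$$g(C)\le g(C')+12\delta+2g(Q)^+.$$

*Proof.* Choose $a$ minimizing $N_a$, and let $Q$ consist of bundles $a$ and $a+1$. Then
$$g(Q)=O_a+O_{a+1}-N_a-u(x_{a+1},y_a).$$
Since $\tau_3\le2\delta$, Inequality (1) for the walk $y_a,x_a,y_{a+1},x_{a+1}$ gives
$$u(x_{a+1},y_a)\le\max(O_a,N_a,O_{a+1})+4\delta.$$

Let $j\in\{a,a+1\}$ have the smaller value $O_j$, and put $\kappa=4\delta+g(Q)^+$. If $O_j>N_a$, the maximum above is attained by the other old edge, so $g(Q)\ge O_j-N_a-4\delta$. Thus $O_j\le N_a+\kappa$ in every case. By the choice of $a$,
$$O_j\le\min(N_{j-1},N_j)+\kappa.$$

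Now delete bundle $j$. Inequality (1) for the walk $x_{j-1},y_j,x_j,y_{j+1}$ gives
$$u(x_{j-1},y_{j+1})\le\max(N_{j-1},N_j)+\kappa+4\delta.$$
Adding the last two inequalities, we obtain
$$g(C)-g(C')=O_j+u(x_{j-1},y_{j+1})-N_{j-1}-N_j\le2\kappa+4\delta.$$
The right-hand side equals $12\delta+2g(Q)^+$. ∎

Larger groups let us delete many bundles at once. We locate them by splitting the walk repeatedly at its heaviest edge, as in a Cartesian tree [17].

**Lemma 5.** *Let $k\ge3$, and let $C$ be a cycle of length $d>k$. It has a shortcut $Q$ of length at most $k$ such that deleting some $j\ge k/4$ bundles of $Q$ from $C$ leaves a cycle $C'$ with*
$$g(C)\le g(C')+g(Q)+8\tau_k.$$

*Proof.* A *valley* consists of an edge $\alpha$, a run $I$ of edges, and an edge $\beta$, consecutive on the walk, such that every edge of $I$ has weight at most $\min(u(\alpha),u(\beta))$.

Start with $\alpha=\beta$ a heaviest edge, and let $I$ contain the other $2d-1$ edges. While $|I|\ge2k-1$, split $I$ at its heaviest edge. This gives two valleys, and we keep the one with the longer run. We end with a valley for which
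$$k-1\le|I|\le2k-2.$$
It has at most $2k<2d$ edges, so $\alpha\ne\beta$.

Let $s,\dots,t$ be the bundles whose old edges lie in $I$. There are at least $\lfloor(k-1)/2\rfloor\ge k/4$ of them. Delete them to obtain $C'$. Then
$$g(C)-g(C')=\sum_{a=s}^tO_a-\sum_{a=s-1}^tN_a+u(x_{s-1},y_{t+1}).$$

Let $Q$ consist, in order, of the bundles $s',\dots,t'$ whose old edges lie anywhere in the valley. There are at most $k$ of them. We have $s'=s-1$ if $\alpha$ is old and $s'=s$ otherwise. Likewise, $t'=t+1$ if $\beta$ is old and $t'=t$ otherwise. The gain of $Q$ is
$$g(Q)=\sum_{a=s'}^{t'}O_a-\sum_{a=s'}^{t'-1}N_a-u(x_{t'},y_{s'}).$$
On subtracting, all edges of $I$ cancel, and we get
$$g(C)-g(C')-g(Q)=u(x_{s-1},y_{t+1})+u(y_{s'},x_{t'})-u(\alpha)-u(\beta).\tag{2}$$

Each of the two pairs on the right is joined by a part of the valley:

| $u(\alpha)$ | $u(\beta)$ | from $x_{s-1}$ to $y_{t+1}$ | from $y_{s'}$ to $x_{t'}$ |
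|---|---|---|---|
| $N_{s-1}$ | $N_t$ | $\alpha,I,\beta$ | $I$ |
| $O_{s-1}$ | $O_{t+1}$ | $I$ | $\alpha,I,\beta$ |
| $O_{s-1}$ | $N_t$ | $I,\beta$ | $\alpha,I$ |
| $N_{s-1}$ | $O_{t+1}$ | $\alpha,I$ | $I,\beta$ |

In every row, the heaviest edges of the two parts weigh at most $u(\alpha)+u(\beta)$ together. Each part has at most $2k$ edges. By (1), the right-hand side of (2) is at most $4\tau_{2k}\le8\tau_k$. ∎

Define $\eta_2=12\delta$, and $\eta_k=32\tau_k/k$ for $k\ge3$. Note that $\eta_k\le32\tau_k/k$ for every $k\ge2$.

**Lemma 6.** *Every cycle $C$ satisfies*
$$g(C)\le\eta_k|C|+2\sum_Sg_S(C),$$
*where the sum is over all groups.*

*Proof.* While the cycle is longer than $k$, apply Lemma 4 if $k=2$ and Lemma 5 otherwise. The terms $12\delta$ or $8\tau_k$ amount to at most $\eta_k$ per deleted bundle.

In each application, choose a group $S$ of hosts of the current cycle that contains all hosts of $Q$. Then $g(Q)^+\le g_S(C)$. The chosen groups are distinct, since each contains a host that is deleted at that moment. The final cycle has length at most $k$, so its gain is also at most $g_S(C)$ for some group $S$.

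For $k\ge3$, each chosen group is charged once, and the final cycle charges one group once more. For $k=2$, each chosen pair is charged twice. If any pair was chosen, the final cycle has two surviving hosts, and these form a pair not chosen before. In both cases no group is charged more than twice. ∎

### 4.2 Convergence

We can now estimate the error of an arbitrary state. Throughout, the term containing $D$ is taken to be zero when $\sigma=0$.

**Theorem 7.** *For metric latencies and convex costs as in Section 2.1, every feasible state satisfies*
$$e\le\eta_k\,l_{tot}+2D\min\Big(\sigma,\frac{l_{tot}}k\Big)+3\sum_S\mathit{impr}_S.$$

*Proof.* We bound the gain of each member $P$ of the family in Lemma 2. Cycles are covered by Lemma 6. A path of length less than $k$ involves at most $k$ servers, so its gain is at most $g_S(P)$ for some group $S$.

Let $P$ be a path of length $d\ge k$. It has the following two shortcuts.

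- The cycle $C$ has the same bundles but sends the last one to $y_1$.
- The path $P_1$ sends the first bundle directly to $y_{d+1}$.

Redirecting the last bundle changes its latency by at most $D$, so
$$g(P)\le g(C)+D+\lambda_{y_1}-\lambda_{y_{d+1}}.$$
Also $g(P_1)\ge\lambda_{y_1}-\lambda_{y_{d+1}}-D$, and therefore $g(P)\le g(C)+g(P_1)+2D$. The path $P_1$ involves only two servers. Applying Lemma 6 to $C$, we get
$$g(P)\le\eta_k|P|+2D+3\sum_Sg_S(P).$$

By Lemma 2, the paths of length at least $k$ have total weight at most $\sigma$, and also at most $l_{tot}/k$. Multiply the bounds by $w_P$ and add them. The claim follows from $\sum_Pw_P|P|\le l_{tot}$ and Lemma 3. ∎

In particular, the impact of negative cycles can be bounded without reference to the load functions, however much spare capacity there is.

**Corollary 8.** *For metric latencies, rerouting the requests of a state without changing any load saves at most*
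$$12\delta\,l_{tot}+3\sum_{i<j}\mathit{impr}_{\{i,j\}}.$$

*Proof.* Lower every capacity to the current load. The system becomes saturated, and no pairwise improvement grows. Apply Theorem 7 with $k=2$. ∎

**Theorem 9.** *Under the assumptions of Theorem 7, start Algorithm 1 in any feasible state with error $e_0$. After $T$ steps, the expected error is at most*
$$\eta_k\,l_{tot}+2D\min\Big(\sigma,\frac{l_{tot}}k\Big)+e_0\exp\Big(-\frac{T}{3\binom mk}\Big).$$
*In particular, for $k=2$ and $0<e_d<e_0$, it is at most $12\delta l_{tot}+2D\sigma+e_d$ after $\lceil\frac32m^2\ln(e_0/e_d)\rceil$ steps.*

*Proof.* Let $B$ be the sum of the first two terms, and let $e_T$ be the error after $T$ steps. Given the current state, the next step improves the cost by $\binom mk^{-1}\sum_S\mathit{impr}_S$ in expectation. By Theorem 7, this is at least $(e_T-B)/(3\binom mk)$. Hence
$$\mathbb E[e_{T+1}]-B\le\Big(1-\frac1{3\binom mk}\Big)\big(\mathbb E[e_T]-B\big).$$
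Iterating gives the claim. ∎

For pairs, the number of steps is tight up to a constant factor, even when $\delta=\sigma=0$. Take two full servers that host each other's requests, and give all other servers zero capacity and no load. The expected error after $T$ steps is then exactly $e_0\big(1-1/\binom m2\big)^T$.

## 5 Tightness of the bounds

We now show that both terms in the error of a stable state are necessary in every geodesic network. We start with the term that depends on the tree defect.

**Lemma 10.** *Let $X$ be geodesic, let $k\ge2$, and let $0<\tau<\tau_k$. There is a saturated system on $X$, with $O(k)$ servers and $h_y(l)=l$, that has a $k$-stable state with*
$$e\ge\frac{\tau}{10k}\,l_{tot}.$$

*Proof.* We find a stretch of a geodesic and a detour that stays far from its middle. Requests along the stretch can be shifted at a gain, and requests along the detour can be shifted for free. We arrange that only a cycle longer than $k$ can exploit the two together.

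*The detour.* Choose $o,z_0,\dots,z_k$ and $R\ge\tau/2$ such that
$$H:=\min_i(z_{i-1}|z_i)_o=(z_0|z_k)_o+2R.$$
Then $2R\le H\le c(o,z_0)$. On a geodesic $\gamma$ from $z_0$ to $o$, let $p$ be the point with $c(o,p)=H-R$. Both ends of $\gamma$ are at distance at least $R$ from $p$.

Put $z_{k+1}=o$. We claim that
$$(z_{i-1}|z_i)_p\ge R\qquad\text{for }i=1,\dots,k+1.\tag{3}$$
For $i\le k$, this holds because moving the base point from $o$ to $p$ lowers a Gromov product by at most $c(o,p)$. For $i=k+1$, the inequality $c(z_k,p)\ge c(z_k,z_0)-c(z_0,o)+c(o,p)$ gives
$$(z_k|o)_p\ge c(o,p)-(z_0|z_k)_o=R.$$

Let $v$ and $v'$ be the points of $\gamma$ at distance $R$ from $p$, towards $z_0$ and towards $o$ respectively. The detour $\Gamma$ follows $\gamma$ from $v$ to $z_0$. It then follows geodesics through $z_1,\dots,z_{k+1}$, and finally follows $\gamma$ from $o$ to $v'$.

On the geodesic from $z_{i-1}$ to $z_i$, let $\pi_i$ be the point at distance $c(z_{i-1},p)-(z_{i-1}|z_i)_p$ from $z_{i-1}$. Its distance from $z_i$ is $c(z_i,p)-(z_{i-1}|z_i)_p$. For $y$ between $z_{i-1}$ and $\pi_i$, Inequality (3) gives
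$$c(y,p)\ge c(z_{i-1},p)-c(z_{i-1},y)=(z_{i-1}|z_i)_p+c(y,\pi_i)\ge R+c(y,\pi_i).$$
The same holds between $\pi_i$ and $z_i$, by symmetry. On the two parts of $\Gamma$ that follow $\gamma$, we have $c(y,p)=R+c(y,v)$ and $c(y,p)=R+c(y,v')$ respectively. With $A=\{v,v',\pi_1,\dots,\pi_{k+1}\}$, we conclude that
$$c(y,p)\ge c(y,A)+R\qquad\text{for all }y\in\Gamma.\tag{4}$$

For $a\in A$, consider the cell $\{y\in\Gamma:c(y,a)=c(y,A)\}$. These finitely many closed sets are nonempty and cover the connected set $\Gamma$, so their intersection graph is connected. Hence there are distinct points $v'=a_0,a_1,\dots,a_s=v$ of $A$, with $s\le k+2$, and points $b_1,\dots,b_s\in\Gamma$ such that
$$c(b_j,a_{j-1})=c(b_j,a_j)=c(b_j,A).\tag{5}$$

*The system.* Put $\theta=R/(2k)$. Place points $q_0,\dots,q_{3k}$ along $\gamma$, at spacing $\theta$ and centered at $p$, with $q_0$ on the side of $v$. All of them are within $3R/4$ of $p$, and $c(q_0,v)=c(q_{3k},v')=R/4$.

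The state consists of the following bundles, each of size 1:

- *inner* bundles $(q_j,q_{j-1})$, for $j=1,\dots,3k$;
- *outer* bundles $(b_j,a_{j-1})$, for $j=1,\dots,s$.

Put a server at each point that occurs in a bundle, with the own load that the bundles prescribe. The hosts are distinct by (4). Give them capacity 1, and give all other servers capacity 0. The system is saturated, and $l_{tot}=3k+s\le5k$.

*The error.* Execute with weight 1 the cycle that lists the inner bundles and then the outer ones, in the order above. The inner bundles give up a total latency of $3k\theta=3R/2$. All of them return to their owners, except the last, which goes to $v'$ at latency $R/4$.

By (5), the outer bundles move for free, except the last. That one goes to $q_0$ rather than to $a_s=v$, which costs at most $R/4$. The gain is at least $R$, so
$$e\ge R\ge\frac{\tau}{10k}\,l_{tot}.$$

*Stability.* In a saturated system no load can change. By flow decomposition, as in Lemma 2, any rebalancing of a group is a sum of cycles of length at most $k$. We check that no such cycle has positive gain.

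1. *All bundles are outer.* By (5), every owner already uses a nearest point of $A$, so no bundle gains.
2. *All bundles are inner.* We have $c(q_i,q_j)\ge(i-j)\theta$, with equality for the current bundles. The sum of the right-hand sides does not change when the hosts are permuted, so the latency cannot fall.
3. *Both kinds occur.* Then some inner bundle moves to a point of $A$. By (4), its new latency is at least $R-3R/4=R/4$. Also, some outer bundle, with owner $b$, moves to an inner host $q$. Again by (4),
$$c(b,q)\ge c(b,p)-3R/4\ge c(b,A)+R/4.$$
No outer bundle gains, and the inner bundles give up a total latency of at most $k\theta$. The gain is at most $k\theta-R/2=0$. ∎

The term that depends on the spare capacity is needed even on a line.

**Lemma 11.** *Suppose that $X$ contains a geodesic of length $D'>0$. For all $k\ge2$ and $w>0$, there is a system on $X$ with linear costs, $l_{tot}=2kw$ and $\sigma=w$, that has a $k$-stable state with $e\ge D'w$.*

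*Proof.* Place servers $0,\dots,2k$ along the geodesic at spacing $\theta=D'/(2k)$, each with capacity $w$. Server 0 owns nothing, and every other server owns $w$. Let $h_0(l)=h_{2k}(l)=D'l$, and let the other processing costs be zero.

Consider the state in which the requests of $a+1$ are hosted by $a$, for every $a<2k$. It costs $2D'w$, whereas keeping all requests at their owners costs $D'w$. Hence $e\ge D'w$.

Fix a group $S$. Choose numbers $\phi_0,\dots,\phi_{2k}$ with $\phi_0=D'$, such that $k$ of the increments $\phi_{a+1}-\phi_a$ equal $\theta$ and the other $k$ equal $-\theta$. Since $|S|=k$, we can make the increment positive for every $a\in S\setminus\{2k\}$. Then $\phi_{2k}=D'$, and all $\phi_a$ are nonnegative. Moreover, $c(x,y)\ge\phi_x-\phi_y$ for all servers, with equality for the bundles hosted in $S$.

Suppose that $S$ rebalances and changes the loads by amounts $\Delta_y$. The latency changes by at least $-\sum_y\phi_y\Delta_y$, and the processing cost changes by $D'(\Delta_0+\Delta_{2k})$. The total change is thus at least
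$$-\sum_{0<y<2k}\phi_y\Delta_y.$$
This is nonnegative, because the servers $0<y<2k$ are full and so $\Delta_y\le0$. ∎

Together, these bounds determine the worst case.

**Theorem 12.** *Let $X$ be a geodesic network of finite diameter $D$, and let $k\ge2$, $L>0$ and $\sigma\ge0$. Consider all systems on $X$ with convex costs, total load at most $L$ and spare capacity at most $\sigma$. Let $W$ be the supremum of the errors of their $k$-stable states. Then*
$$\frac M{12}\le W\le32M,\qquad\text{where}\quad M=\frac{\tau_k}kL+D\min\Big(\sigma,\frac Lk\Big).$$

*Proof.* The upper bound follows from Theorem 7.

Scaling the loads and capacities in Lemma 10 gives $W\ge\tau_kL/(10k)$. If $\sigma>0$ and $D>0$, apply Lemma 11 with $w=\min(\sigma,L/(2k))$ and let $D'\to D$. This gives $W\ge\frac12D\min(\sigma,L/k)$, which is trivial in the remaining cases. Hence $M\le10W+2W$. ∎

For saturated systems the diameter plays no role, and we obtain a statement about optimal transport. Let $\mathrm{gap}_k(X)$ be the supremum of $e/l_{tot}$ over the $k$-stable states of saturated systems on $X$. Equivalently, it is the worst excess cost of a finitely supported, $k$-cyclically monotone transport plan of unit mass, for the cost $c$.

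**Corollary 13.** *For every geodesic space $X$, bounded or not, and every $k\ge2$,*
$$\frac{\tau_k}{10k}\le\mathrm{gap}_k(X)\le\frac{32\tau_k}k.$$
*Moreover, $\delta/20\le\mathrm{gap}_2(X)\le12\delta$. In particular, $\mathrm{gap}_k(X)$ is finite if and only if $X$ is hyperbolic, and it is zero if and only if $X$ is a real tree.*

*Proof.* The bounds follow from Theorem 7 with $\sigma=0$ and from Lemma 10. The last sentence follows from $\delta\le\tau_k\le\delta\lceil\log_2k\rceil$. ∎

The following examples show the range of possible behavior.

**Rings, discs and spheres.** These are not trees, so by scaling, $\delta$ is a positive constant times $D$ for each shape. Since $\delta\le\tau_k\le D$, the gap is $\Theta(D/k)$.

**Networks close to a tree.** If all latencies are within $\epsilon$ of those of a tree, Lemma 1 bounds the gap by $96\epsilon/k$, whatever the diameter.

**The hyperbolic plane.** Take $z_0,\dots,z_k$ at distance $t$ from $o$, at angles $0,\pi/k,\dots,\pi$. Then $(z_0|z_k)_o=0$. Consecutive points satisfy
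$$\sinh\big(c(z_{i-1},z_i)/2\big)=\sinh t\cdot\sin\big(\pi/(2k)\big),$$
so their Gromov product tends to $-\ln\sin(\pi/(2k))$ as $t\to\infty$. The plane is hyperbolic, so Lemma 1 gives $\tau_k=\Theta(\log k)$. The gap is $\Theta((\log k)/k)$, and the logarithm in the general bound $O(\delta(\log k)/k)$ cannot be removed.

## 6 Conclusions

We studied local load balancing with hard capacities, arbitrary convex costs and metric latencies. A stable state can be suboptimal for two reasons. Its requests may be routed around a long cycle, which costs $O(\tau_k/k)$ per request. Its spare capacity may also lie at the wrong end of a long path, which costs $O(D)$ per unit of misplaced capacity. In every bounded geodesic network, the resulting bound is tight up to absolute constants.

Random rebalancing approaches this bound geometrically, at a rate that does not depend on the costs. Under smoothness, and when capacities do not bind, the earlier analyses give convergence to the exact optimum. Ours gives convergence to a positive level in general, and the lower bounds show that this is unavoidable without such assumptions.

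Several questions remain. We do not know the best constant relating $\mathrm{gap}_2$ to $\delta$. Our time bound for groups is proportional to $\binom mk$, and a better choice of groups may reduce it. Finally, the errors reached from natural initial states on measured latencies may be far below the worst case, and we have not evaluated them.
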